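\documentclass{article}
\usepackage{times,amsmath,amssymb}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\def\qed{\hspace*{\fill}{\large$\square$}}

\let\phi\varphi
\let\le\leqslant
\let\ge\geqslant

\begin{document}

\title{Partial sorting without a structure theorem\\
  \large\em One bit for each comparison saved}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
Heitzig showed that the best algorithms for learning a partial order on $n$
elements make $n^2/4+o(n^2)$ pairwise comparisons on average. A short,
self-contained proof is given which uses nothing about the shape of a typical
poset. Every algorithm needs at least $\lfloor n^2/4\rfloor-\log_2 n!$
comparisons on average, and a greedy one needs at most
$n^2/4+8n^{3/2}\log_2 n$.

\medskip\noindent
{\bf Key words:} average-case, greedy algorithm, poset, shattering, sorting.
\end{abstract}

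\section{Introduction}

In {\em partial sorting}, an unknown partial order has to be identified by
asking, for one pair of elements at a time, which of the two is smaller or
whether they are incomparable. Write $\mathcal P(n)$ for the set of strict
partial orders on $n=\{0,\dots,n-1\}$, where $n\ge1$, and $\log$ for $\log_2$.
If $n$ is split into two nearly equal parts $A$ and $B$, every subset of
$A\times B$ is such an order, so
\begin{equation}\label{eq:many}
  \log|\mathcal P(n)|\ge\lfloor n^2/4\rfloor .
\end{equation}

Faigle and Tur\'an \cite{FT} and Daskalakis et al.\ \cite{DKMRV} studied the
problem for posets of given width. For the average over all of $\mathcal P(n)$,
Heitzig \cite{H} found the optimal number of comparisons to be $n^2/4+o(n^2)$.
Both of his bounds rest on the theorem of Kleitman and Rothschild \cite{KR75},
as sharpened by Brightwell, Pr\"omel, and Steger \cite{BPS}, that almost all
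posets consist of three levels. His algorithm $\phi_3$ searches for these
levels, and the cost of the search is estimated probabilistically.

Here the same complexity is obtained, with explicit error terms, by two
counting arguments for which (\ref{eq:many}) is the only enumerative input. Up
to $o(n^2)$ extra bits, a poset can be described by one bit for each comparison
that an arbitrary algorithm {\em makes}. It can also be described by one bit
for each comparison that a greedy algorithm {\em saves}. By (\ref{eq:many}),
both numbers are at least about $n^2/4$ on average, and for the greedy
algorithm they add up to $\binom n2$. This algorithm takes the place of
$\phi_3$, which is not analysed here.

The tools are familiar ones. The lower bound is Kraft's inequality, applied
after fixing a linear extension, as is customary in counting posets (see
e.g.\ \cite{L}). Deleting vertices of minimum degree and counting the
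possibilities at each step goes back to Kleitman and Winston \cite{KW}. A
single step is handled by Pajor's form \cite{P} of the Sauer--Shelah lemma,
which Kozma and Moran \cite{KM} used in a similar way to count orientations of
graphs.

\section{The lower bound}

Let $\phi$ be a deterministic algorithm that identifies every
$P\in\mathcal P(n)$ by comparisons. As in \cite{H}, $c_\phi(P)$ is the number
of comparisons it makes for $P$, and $e_\phi(n)$ is the mean of $c_\phi$ over
$\mathcal P(n)$. If a real function $f$ on $\mathcal P(n)$ has mean $\bar f$,
convexity gives $|\mathcal P(n)|\,2^{-\bar f}\le\sum_P2^{-f(P)}$, that is,
\begin{equation}\label{eq:mean}
  \bar f\ge\log|\mathcal P(n)|-\log\sum_{P\in\mathcal P(n)}2^{-f(P)} .
\end{equation}

\begin{lemma}\label{lem:lower}
  $e_\phi(n)\ge\log|\mathcal P(n)|-\log n!$ for all $\phi$.
\end{lemma}
{\em Proof.}
Fix a linear order $L$ on $n$. Whenever $\phi$ compares two elements
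$v\,L\,w$, let a fair coin choose between the answers ``$v$ is smaller'' and
``incomparable''. For each partial order $P\subseteq L$, the coin reproduces
the whole run of $\phi$ on $P$ with probability $2^{-c_\phi(P)}$. These events
are disjoint, since a run determines $P$. Hence
$\sum_{P\subseteq L}2^{-c_\phi(P)}\le1$. Every $P$ is contained in one of the
$n!$ linear orders, so $\sum_P2^{-c_\phi(P)}\le n!$, and (\ref{eq:mean})
applies.\qed

\section{A greedy algorithm}

For distinct elements $v$ and $w$, the {\em question} $(v,w)$ asks whether
$v\,P\,w$. By transitivity, a third element $x$ answers it in the following
cases:
\begin{quote}
(a) if $v\,P\,x$ and $x\,P\,w$, the answer is yes;\\
(b) if $w\,P\,x$ but not $v\,P\,x$, the answer is no;\\
(c) if $x\,P\,v$ but not $x\,P\,w$, the answer is no.
\end{quote}
The algorithm $\gamma$ in Figure~\ref{fig:alg} always treats the element that
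requires the fewest comparisons, and then applies these rules. A question is
{\em open} until $\gamma$ {\em closes} it by recording its answer.

\begin{figure}[ht]
\caption{The greedy algorithm $\gamma$}\label{fig:alg}
\begin{tabbing}
~~~~\=1~~~~\=put $R=n$ and declare all questions open\\
\>2\>{\bf for} round $i$ from $1$ to $n$ {\bf do}\\
\>3\>~~~~~\=let $G$ be the graph on $R$ joining $v,w$ if $(v,w)$ or $(w,v)$ is open\\
\>4\>\>let $x$ be the lowest-numbered vertex of minimum degree in $G$\\
\>5\>\>compare $x$ with each neighbour, closing the questions on these pairs\\
\>6\>\>close each open question within $R\setminus\{x\}$ that $x$ answers by (a)--(c)\\
\>7\>\>remove $x$ from $R$\\
\>8\>print the recorded answers.
\end{tabbing}
\end{figure}

After line 5, the relation of $x$ to every other element of $R$ is known, since
for a non-neighbour both questions were closed earlier. So line 6 can be
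carried out, and $\gamma$ learns $P$, using $O(n^3)$ elementary steps in all.

Let $s_i$ be the number of comparisons saved in round $i$, that is, the number
of non-neighbours of $x$ in $R\setminus\{x\}$. Let $t_i$ be the number of
questions closed in line 6 of that round. No question is closed twice, so with
$s(P):=s_1+\dots+s_n$ we have
\begin{equation}\label{eq:sums}
  c_\gamma(P)=\binom n2-s(P)\qquad\mbox{and}\qquad t_1+\dots+t_n<n^2 .
\end{equation}

We shall see that a round with small $t_i$ has not many more than $2^{s_i}$
possible outcomes. A family $\mathcal F$ of subsets of a finite set
{\em shatters} a set $I$ if every subset of $I$ has the form $X\cap I$ with
$X\in\mathcal F$. The usual proof of the following fact is included for
completeness.

\begin{lemma}[Pajor \cite{P}]\label{lem:pajor}
  $\mathcal F$ shatters at least $|\mathcal F|$ sets.
\end{lemma}
{\em Proof.}
This is clear for $|\mathcal F|\le1$. Otherwise split $\mathcal F$ into two
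nonempty parts according to membership of some element $z$. A set $I$ shattered
by either part avoids $z$ and is shattered by $\mathcal F$. If both parts
shatter $I$, then $\mathcal F$ shatters $I\cup\{z\}$ as well. The claim follows
by induction.\qed

\begin{lemma}\label{lem:round}
  Fix a linear order $L$, an integer $t\ge0$, and the answers received before
  round $i$, which determine $R$, $G$, $x$, and $s_i$. The partial orders
  $P\subseteq L$ that give these answers and have $t_i=t$ produce at most
  $2^{s_i}n^{1+\sqrt{8t}}$ different lists of answers in round $i$.
\end{lemma}
{\em Proof.}
For each such $P$, let $X$ be the set of elements of $R\setminus\{x\}$ that are
comparable with $x$. Since $L$ supplies the directions, $X$ determines the
answers in round $i$. Let $\mathcal F$ be the family of these sets $X$. By
Lemma~\ref{lem:pajor}, it suffices to count the sets
$I\subseteq R\setminus\{x\}$ shattered by $\mathcal F$.

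(i) {\em A shattered set spans at most $4t$ edges of $G$.}
Suppose that $I$ spans $m$ edges. Write each of them as $\{v,w\}$ with $(v,w)$
open, and assign to it the first of the following conditions that applies:
\[
  X\cap\{v,w\}=
  \begin{cases}
    \{v,w\} & \mbox{if } v\,L\,x\,L\,w,\\
    \{w\}   & \mbox{if } w\,L\,x,\\
    \{v\}   & \mbox{if } x\,L\,v.
  \end{cases}
\]
If the condition holds, line 6 closes $(v,w)$ by rule (a), (b), or (c),
respectively. Thus each $X\in\mathcal F$ satisfies at most $t$ of the $m$
conditions. As $I$ is shattered, the same is true of each subset of $I$. But a
uniformly random subset of $I$ satisfies $m/4$ of them on average, so
$m\le4t$.

(ii) {\em Few sets span at most $4t$ edges.}
Let $I\neq\emptyset$ be such a set, and let $v\in I$ have the least number $d$
of neighbours in $I$. Then $d^2\le d|I|\le8t$. There are at most $n-1$ choices
for $v$. There are at most $n^{\sqrt{8t}}$ choices for its neighbours in $I$,
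since these can be written as a list of length $\lfloor\sqrt{8t}\rfloor$,
padded with $x$. The rest of $I$ consists of non-neighbours of $v$. Because $x$
has minimum degree in $G$, the vertex $v$ has at most $s_i$ non-neighbours
besides itself, which leaves at most $2^{s_i}$ choices. Together with the empty
set, this gives at most $2^{s_i}n^{1+\sqrt{8t}}$ sets.\qed

\begin{theorem}
  For all $n\ge1$ and every poset learning algorithm $\phi$,
  \[
    e_\phi(n)\ge\lfloor n^2/4\rfloor-\log n!
    \qquad\mbox{and}\qquad
    e_\gamma(n)\le n^2/4+8n^{3/2}\log n .
  \]
  In particular, $e_\gamma(n)=n^2/4+o(n^2)$, and $\gamma$ is asymptotically
  optimal.
\end{theorem}
{\em Proof.}
The first inequality follows from Lemma~\ref{lem:lower} and (\ref{eq:many}).

For the second, fix a linear order $L$ and a sequence
$(s_1,t_1,\dots,s_n,t_n)$ that occurs in some run of $\gamma$. By
(\ref{eq:sums}) and the Cauchy--Schwarz inequality,
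$\sum_i\sqrt{8t_i}\le3n^{3/2}$. The answers in all rounds together determine
$P$. Applying Lemma~\ref{lem:round} to one round after the other, we find that
at most
\[
  \prod_{i=1}^n2^{s_i}n^{1+\sqrt{8t_i}}\le2^{s_1+\dots+s_n}\,n^{n+3n^{3/2}}
\]
partial orders $P\subseteq L$ produce this sequence. They contribute at most
$n^{n+3n^{3/2}}$ to $\sum_P2^{-s(P)}$. There are at most $n^n$ choices for $L$
and, as $0\le s_i<n$ and $0\le t_i<n^2$, at most $n^{3n}$ for the sequence.
Therefore
\[
  \sum_{P\in\mathcal P(n)}2^{-s(P)}\le n^{5n+3n^{3/2}}\le n^{8n^{3/2}} .
\]
Now (\ref{eq:mean}) with $f=s$, together with (\ref{eq:sums}), yields
\begin{equation}\label{eq:upper}
  e_\gamma(n)\le\binom n2-\log|\mathcal P(n)|+8n^{3/2}\log n .
\end{equation}
It remains to use (\ref{eq:many}) and
$\binom n2-\lfloor n^2/4\rfloor\le n^2/4$.\qed

\medskip

No upper bound on $|\mathcal P(n)|$ has been used, and in fact one follows.
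Comparing (\ref{eq:upper}) with Lemma~\ref{lem:lower} for $\phi=\gamma$ gives
$\log|\mathcal P(n)|\le n^2/4+O(n^{3/2}\log n)$. With (\ref{eq:many}), this
recovers Kleitman and Rothschild's estimate $\log|\mathcal P(n)|\sim n^2/4$
from \cite{KR70}.

\end{document}
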